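# The Exact Worst-Case Gap Between the Affine Approximate Linear Program and Its Reduction in Network Revenue Management with Multiple Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When products can be delivered in several operational modes, the compact reduction of the affine approximate linear program (ALP) may give a weaker upper bound on revenue than the ALP itself. We determine the worst-case ratio of the two bounds exactly. Suppose that all capacities are at least $k$, products have at most $O\ge2$ modes, and modes use at most $L$ resources. For $L\ge2$ the ratio is $1+(O-1)/(Ok)$. For $L=1$ it is determined by scalar equations, and it equals $(1+\sqrt2)/2$ when $k=1$.

The worst case is the same for flexible products with discounted fares, which disproves the zero-gap theorem of Sayah (2015). We replace that theorem by a cycle condition on the product design that guarantees a zero gap. The condition is also necessary for nested designs with at most two modes per product and a single-resource product on every resource.

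When $L$ is unrestricted, the factor $1+(O-1)/(Ok)$ survives the addition of all odd-cycle cuts and all single-period cuts of bounded support. Under the Unique Games Conjecture, it is then NP-hard to approximate the ALP bound within any smaller factor.

*Key words:* affine approximation, network revenue management, flexible products, integrality gap, hardness of approximation

## 1. Introduction and Literature Review

Airlines, cargo carriers and hotels sell products that draw on shared, perishable resources, and they must answer each request as it arrives. The dynamic program for this network revenue management problem has exponentially many states, so much of the literature studies upper bounds on its value. The simplest comes from the deterministic linear program (DLP). Adelman (2007) obtained a tighter bound from an affine approximation of the value function. The resulting approximate linear program (ALP) is exponentially large. If each product uses one fixed bundle of resources, however, the ALP has the same value as a compact linear program, called its reduction (Tong and Topaloglu, 2014; Vossen and Zhang, 2015).

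Sayah (2015) extended the ALP and the reduction to products that the seller may deliver through any of several bundles, or modes. He observed that their values can then differ, and he made two claims about the gap. The first is that the reduction is never weaker than the DLP. The second, his Theorem 1, is that the gap vanishes when the multi-mode products are flexible products in the sense of Gallego and Phillips (2004) and are sold at a discount. He also proposed odd-cycle cuts to narrow the gap.

The closest quantitative result we know is due to Kunnumkal and Talluri (2016). For general choice models with capacities at least $k$, they proved that the deterministic bound is at most $1+1/k$ times the affine bound, and that this is essentially tight. Kunnumkal and Talluri (2019) showed that the affine bound is NP-hard to compute under logit choice. Zhu and Topaloglu (2024) gave performance guarantees for policies with flexible products. For unit capacities and single-resource modes, the reduction corresponds to the online matching relaxations of Torrico and Toriello (2022) and Papadimitriou et al. (2021). These papers do not determine the gap between the ALP and its reduction.

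We determine this gap as a function of the smallest capacity $k$, the number $O$ of modes per product, and the number $L$ of resources per mode (Theorem 2). The worst-case ratio is at most $1+(O-1)/(Ok)$. This is smaller than $1+1/k$ for every $O$, and it gives the known equivalence at $O=1$. We also bound the absolute gap independently of the capacities and the horizon (Theorem 1).

Both of Sayah's claims turn out to be false (Examples 1 and 2). Restricting to discounted flexible products does not change the worst case at all. Theorem 3 gives a cycle condition on the product design that does guarantee a zero gap, with a converse for nested designs that have a single-resource product on every resource.

We then show that the factor $1+(O-1)/(Ok)$ is optimal in two further senses when $L$ is unrestricted. Odd-cycle cuts and single-period cuts of bounded support do not lower it (Theorem 4). Under the Unique Games Conjecture, no polynomial-time algorithm lowers it unless P = NP (Theorem 5).

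Section 2 states the model and Section 3 the two bounds. Section 4 determines the worst-case gap, Section 5 treats product design, and Section 6 treats stronger relaxations. Section 7 concludes.

## 2. Problem Formulation

There is a set $\mathcal I$ of $m$ resources with integer capacities $c_i\ge1$. A *mode* is a nonempty subset of $\mathcal I$, so different modes are different subsets. Product $j$ has a fare $f_j\ge0$ and a nonempty set $\mathcal M_j$ of modes. In period $t\in\mathcal T=\{1,\dots,\tau\}$, it is requested with probability $p_{jt}$, where $\sum_jp_{jt}\le1$. An accepted request is assigned at once to a mode $o\in\mathcal M_j$ and uses one unit of each resource in $o$.

An *assignment* is a binary vector $u=(u_{jo})$ with $\sum_{o\in\mathcal M_j}u_{jo}\le1$ for all $j$. For $t\ge2$, the set $S_t$ of state-action pairs consists of all $(x,u)$ such that $x$ is integral, $0\le x\le c$, and $u$ is an assignment with $u_{jo}\le x_i$ for $i\in o$. In $S_1$ we also require $x=c$.

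A product is *single-mode* if $|\mathcal M_j|=1$ and *multi-mode* otherwise. A *design* specifies the resources and the sets $\mathcal M_j$. It is *nested* if each mode of a multi-mode product is also the mode of a single-mode product. An instance is *flexible* if its design is nested and no multi-mode product has a higher fare than a single-mode product with which it shares a mode. These are the hypotheses of Theorem 1 in Sayah (2015).

We write $\mathcal C(k,O,L)$ for the instances with all $c_i\ge k$, all $|\mathcal M_j|\le O$, and all $|o|\le L$.

## 3. The ALP and Its Reduction

### 3.1. The Two Bounds

The dual of Adelman's ALP chooses a probability distribution on each $S_t$. In terms of the means $(y_t,q_t)$ of these distributions, it reads

$$V^{\rm AF}=\max\ \sum_{t\in\mathcal T}\sum_{(j,o)}p_{jt}f_jq_{jot}\tag{1a}$$

$$\text{s.t.}\quad y_1=c,\qquad y_{i,t+1}=y_{it}-\sum_{(j,o):\,i\in o}p_{jt}q_{jot}\quad\forall i\in\mathcal I,\ t\in\mathcal T,\tag{1b}$$

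$$(y_t,q_t)\in\operatorname{conv}(S_t)\quad\forall t\in\mathcal T.\tag{1c}$$

This is Sayah's model (6) with his convexity constraints (8), the version solved in his experiments.¹ The reduction replaces (1c) by

$$q_{jot}\le y_{it}\quad(i\in o\in\mathcal M_j),\qquad\sum_{o\in\mathcal M_j}q_{jot}\le1,\qquad y_t,q_t\ge0\qquad\forall t\in\mathcal T.\tag{2}$$

We denote its value by $V^{\rm AFR}$. Since $S_t$ satisfies (2), we have $V^{\rm AF}\le V^{\rm AFR}$.

¹ Contrary to Lemma 1 of Sayah (2015), the convexity constraints are not redundant. With one resource of capacity 3 and a sure request of fare 1 in each of two periods, the value is 2 with them and 3 without them.

### 3.2. Plans

It helps to allow fractional initial capacities $b\in\mathbb R^m_+$. A *plan for $b$* specifies, for each period, a random set $A_t\subseteq\mathcal I$ and a random assignment $u_t$ that uses only modes contained in $A_t$. We call those modes *available*. With $q_t=\mathbb E u_t$, and with $y_t$ computed by (1b) from $y_1=b$, we require

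$$\Pr(i\in A_t)\le y_{it}\qquad\forall i\in\mathcal I,\ t\in\mathcal T.\tag{3}$$

The expected use of resource $i$ in period $t$ is at most $\Pr(i\in A_t)$, so (3) in period $t$ implies $y_{t+1}\ge0$. Let $W(b)$ be the largest revenue (1a) of a plan for $b$. The maximum is attained because the feasible distributions form a polytope.

**Lemma 1.** $V^{\rm AF}=W(c)$.

*Proof.* A solution of (1) gives a plan with $A_t=\{i:x_{it}\ge1\}$. Conversely, take a plan for $c$. Set $x_{it}=c_i$ with some probability $\pi_{it}$, independently of $(A_t,u_t)$, and set $x_{it}=\mathbb 1\{i\in A_t\}$ otherwise. Since $\Pr(i\in A_t)\le y_{it}\le c_i$, we can choose $\pi_{it}$ so that $\mathbb Ex_{it}=y_{it}$. For $t=1$ this forces $x_1=c$. Hence $(x_t,u_t)\in S_t$ almost surely. □

**Lemma 2.** *Let $A$ be a random set of resources and let $q\ge0$. There is a random assignment with mean $q$ that uses only available modes, provided that*

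$$\sum_{o\in S}q_{jo}\le\Pr(\text{some }o\in S\text{ is available})\qquad\forall j,\ S\subseteq\mathcal M_j.\tag{4}$$

*Proof.* Fix $j$. Give each realization of $A$ a supply equal to its probability, and give mode $o$ the demand $q_{jo}$. Join each realization to the modes it contains. By the max-flow min-cut theorem, (4) allows all demands to be met. The flow from a realization to $o$, divided by the probability of that realization, is the conditional probability of assigning $j$ to $o$. Do this separately for each product. □

Let $\bar f_i$ be the largest fare of a product with a mode containing $i$, or zero if there is none. Let $e_i$ be the $i$th unit vector.

**Lemma 3.** *The function $W$ is nondecreasing. For $0\le\lambda\le1$ and $\varepsilon\ge0$, it satisfies $W(\lambda b)\ge\lambda W(b)$ and $W(b+\varepsilon e_i)\le W(b)+\varepsilon\bar f_i$.*

*Proof.* A plan for $b$ is also a plan for every $b'\ge b$. Replacing each $(A_t,u_t)$ by $(\varnothing,0)$ with probability $1-\lambda$ turns it into a plan for $\lambda b$ with $\lambda$ times the revenue.

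For the last claim, take a plan for $b+\varepsilon e_i$ with inventories $y_t$. We modify it period by period into a plan for $b$. We maintain that the new inventory of $i$ is $y_{it}-d_t\ge0$ for some $d_t\ge0$, starting from $d_1=\varepsilon$.

In period $t$, choose a subevent of $\{i\in A_t\}$ with probability $\min\{d_t,\Pr(i\in A_t)\}$, using extra randomization if needed. On this event, remove $i$ from $A_t$ and cancel all assignments to modes containing $i$. Resource $i$ now lies in the random set with probability $(\Pr(i\in A_t)-d_t)_+\le y_{it}-d_t$. So (3) holds for $i$, and its next inventory is nonnegative. The other inventories do not decrease.

The expected number $\ell_t$ of lost sales is at most $d_t$, and $d_{t+1}=d_t-\ell_t\ge0$. Thus $\sum_t\ell_t\le\varepsilon$, and each lost sale has a fare of at most $\bar f_i$. □

## 4. The Worst-Case Gap Between ALP and Reduction

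### 4.1. Upper Bounds on the Gap

Let $O_i$ be the largest $|\mathcal M_j|$ among products with a mode containing $i$, or 1 if there is none. Put $\eta_i=1-1/O_i$. We first show that the reduction is worth no more than the ALP with $\eta_i<1$ extra units of each resource $i$. The passage from this to a ratio uses scaling, in the spirit of Kunnumkal and Talluri (2016).

**Theorem 1.** *Every instance satisfies $V^{\rm AFR}\le W(c+\eta)$. Consequently,*

$$V^{\rm AFR}\le\Big(1+\max_i\frac{\eta_i}{c_i}\Big)V^{\rm AF}\qquad\text{and}\qquad V^{\rm AFR}-V^{\rm AF}\le\sum_i\eta_i\bar f_i.$$

*Proof.* Let $(y,q)$ be feasible in the reduction. Starting from $c+\eta$, the same $q$ produces the inventories $y_t+\eta$. Draw $\omega$ uniformly from $(0,1]$ and set $A_t=\{i:y_{it}+\eta_i\ge\omega\}$. This satisfies (3).

To verify (4), fix $j$ and a nonempty $S\subseteq\mathcal M_j$. Put $n=|\mathcal M_j|$ and $Q=\sum_{o\in S}q_{jot}\le1$. Some $o\in S$ has $q_{jot}\ge Q/n$. Every $i\in o$ then satisfies

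$$y_{it}+\eta_i\ge\frac Qn+1-\frac1n\ge Q.$$

So $o$ is available with probability at least $Q$. Lemma 2 yields a plan for $c+\eta$ with the same revenue as $(y,q)$.

With $\lambda=1/(1+\max_i\eta_i/c_i)$, we have $\lambda(c+\eta)\le c$. Lemmas 1 and 3 give $V^{\rm AF}\ge\lambda W(c+\eta)$. The additive bound follows from the last inequality of Lemma 3, applied to one resource at a time. □

Single-resource modes, such as parallel flights, allow a better bound. For $n\ge1$, let $\beta_n$ be the root in $[0,1)$ of

$$\beta^{1/n}+k\beta+\frac{1-\beta}{n}=1.\tag{5}$$

The left side is strictly increasing in $\beta$. It equals $1/n$ at $\beta=0$ and $k+1$ at $\beta=1$, so the root exists and is unique. We have $\beta_1=0$, and $\beta_n>0$ for $n\ge2$. Define $\beta^*(k,O)=\max_{n\le O}\beta_n$.

The next proof combines scaling with the analysis of independent rounding that Goemans and Williamson (1994) used for maximum satisfiability.

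**Lemma 4.** *Every instance in $\mathcal C(k,O,1)$ satisfies $V^{\rm AF}\ge(1-\beta^*(k,O))V^{\rm AFR}$.*

*Proof.* Write $\beta=\beta^*(k,O)$ and $\alpha=1-\beta$. Let $(y,q)$ be feasible in the reduction. The sales $\alpha q$ produce the inventories $y'_t=\beta c+\alpha y_t$. Put each resource $i$ into $A_t$ independently with probability $\min\{1,y'_{it}\}$.

Fix $j$ and $S\subseteq\mathcal M_j$ with $n=|S|\ge1$, and put $Q=\sum_{o\in S}q_{jot}\le1$. The modes in $S$ are distinct single resources, and the resource of mode $o$ has $y'_{it}\ge k\beta+\alpha q_{jot}$. The probability that none of them is available is therefore at most

$$\prod_{o\in S}(1-k\beta-\alpha q_{jot})_+\le\psi(Q):=\big(1-k\beta-\alpha Q/n\big)_+^{\,n}.$$

This inequality is trivial if a factor vanishes. Otherwise it is the arithmetic-geometric mean inequality.

The function $\psi$ is convex and $\psi(0)\le1$. Since $\beta\ge\beta_n$, equation (5) gives $\psi(1)\le\beta$. Hence $\psi(Q)\le1-\alpha Q$, which is (4) for $\alpha q_t$. Lemmas 1 and 2 complete the proof. □

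### 4.2. Instances with a Large Gap

**Example 1.** Take resources $0,1,\dots,O$ of capacity $k$, where $O\ge2$. In each of the first $k$ periods there is a sure request for a product with the single mode $\{0\}$. In period $k+1$ there is a sure request for a product with the modes $\{0,1\},\dots,\{0,O\}$. Both fares are 1.

Every sale uses resource 0, so the DLP and the ALP both have value $k$. The reduction can sell $k-1/O$ units in the first $k$ periods and then set $q=1/O$ on each of the $O$ modes. Thus $V^{\rm AFR}\ge k+1-1/O$.

In particular, the reduction can be weaker than the DLP, contrary to Lemma 5 and Corollary 2 of Sayah (2015). Adding the constraint $y_{\tau+1}\ge0$ would restore his inequality, but it would not remove the gap to the ALP. If the last request has probability $1/O$ and fare $O$, the same solution satisfies that constraint and earns $k+1-1/O$, while $V^{\rm AF}=k$.

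Our other constructions share a template. Let $\mathcal F$ be a nonempty family of multi-mode products on $m\ge2$ resources, and let $r>0$. The *test instance* for $(\mathcal F,r)$ has all capacities equal to $k$ and two phases:

1. Each resource $i$ has $k$ periods of its own. In each of them there is a sure request for a product with fare $r/m$ and the two modes $\{i\}$ and $\{i+1\}$, with indices taken modulo $m$.
2. In one last period, a uniformly random product of $\mathcal F$ is requested. Its fare is 1.

Let $F(A)$ be the fraction of products in $\mathcal F$ that have a mode contained in $A$.

**Lemma 5.** *In a test instance, every $y\in[0,1]^m$ is the inventory left by some plan for the first phase, and this plan earns $r(k-\sum_iy_i/m)$. Moreover,*

$$V^{\rm AF}=rk+\max_{A\subseteq\mathcal I}\{F(A)-r|A|/m\}.$$

*Proof.* In the periods of resource $i$, use only the mode $\{i\}$. Accept the first $k-1$ requests, and accept the last with probability $1-y_i$. The inventory of $i$ is at least 1 at the start of each of these periods, so (3) holds. Taking $y$ to be the indicator vector of $A$ proves the lower bound on $V^{\rm AF}$.

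Any plan that leaves the inventory $y$ earns $r(k-\sum_iy_i/m)$ in the first phase. If $A$ is its random set in the last period, it then earns at most $\mathbb EF(A)$, and $\mathbb E|A|\le\sum_iy_i$. This proves the upper bound. □

The next lemma shows that flexibility costs almost nothing.

**Lemma 6.** *Suppose that no single-mode product of an instance shares a mode with a multi-mode product, and let $0<\varepsilon\le1$. The instance can be made flexible by adding single-mode products on existing modes and one initial period. Every solution of (1) or of the reduction extends by selling nothing in that period, and $V^{\rm AF}$ increases by at most $\varepsilon$.*

*Proof.* Choose $\phi\ge1$ larger than all fares. For each mode of a multi-mode product, add a single-mode product with that mode and fare $\phi$. Only these products are requested in the new first period, with total probability $\varepsilon/\phi$, and they are never requested later. The new period earns at most $\varepsilon$. The remaining periods earn at most the old $V^{\rm AF}$ because $W$ is nondecreasing. □

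### 4.3. The Exact Ratio

Let $\Gamma(k,O,L)$ be the supremum of $V^{\rm AFR}/V^{\rm AF}$ over the instances in $\mathcal C(k,O,L)$ with $V^{\rm AF}>0$. Theorem 1 gives $\Gamma(k,1,L)=1$. Our main result covers all remaining cases.

**Theorem 2.** *For all integers $k\ge1$, $O\ge2$ and $L\ge1$,*

$$\Gamma(k,O,L)=\begin{cases}\dfrac1{1-\beta^*(k,O)}&\text{if }L=1,\\[3mm]1+\dfrac{O-1}{Ok}&\text{if }L\ge2.\end{cases}$$

*The supremum is the same over flexible instances.*

*Proof.* The upper bounds are Lemma 4 and Theorem 1. Example 1 attains the bound for $L\ge2$.

For $L=1$, choose $n\in\{2,\dots,O\}$ with $\beta:=\beta_n=\beta^*(k,O)$, and put $\alpha=1-\beta$. Define

$$g(z)=1-(1-z)^n,\qquad s=k\beta+\alpha/n,\qquad r=g'(s).$$

By (5), $1-s=\beta^{1/n}\in(0,1)$. Hence $g(s)=\alpha$ and $r>0$.

For $m\ge n$, let $\mathcal F$ contain one product for each set of $n$ resources, with these resources as its $n$ modes. Consider the test instance for $(\mathcal F,r)$. The reduction can leave $1/n$ units of every resource and then set $q=1/n$ on each mode of each product in $\mathcal F$. Therefore

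$$V^{\rm AFR}\ge Z:=r(k-1/n)+1.$$

A sample of $n$ resources drawn with replacement contains a repetition with probability at most $n^2/m$. It follows that $F(A)\le g(|A|/m)+n^2/m$. By concavity, $g(z)-rz\le g(s)-rs$ on $[0,1]$. Lemma 5 now gives

$$V^{\rm AF}\le rk+\alpha-r(k\beta+\alpha/n)+\frac{n^2}m=\alpha Z+\frac{n^2}m.$$

Letting $m\to\infty$ proves the lower bound.

Both constructions satisfy the hypothesis of Lemma 6. Applying it with $\varepsilon\to0$ proves the claim for flexible instances. □

**Corollary 1.** *We have $\Gamma(k,2,1)=1+1/(2k+2\sqrt{2k})$ for every $k\ge1$, and $\Gamma(1,O,1)=(1+\sqrt2)/2$ for every $O\ge2$.*

*Proof.* For $n=2$, equation (5) is quadratic in $\sqrt\beta$ and gives $\beta_2=(1+\sqrt{2k})^{-2}$. This proves the first formula.

For $k=1$, we have $\beta_2=3-2\sqrt2>0.171$ and $\alpha:=1-\beta_2<0.8285$. By (5), $\beta_n\le\beta_2$ holds whenever $\alpha^n(1-1/n)^n\le\beta_2$. The left side is below $0.169$ for $n=3$, below $0.150$ for $n=4$, and below $\alpha^5/e<0.144$ for $n\ge5$. □

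## 5. Product Designs Without a Gap

Since flexibility does not close the gap, we look for a condition that does. Link two resources if some mode of some product contains both, and call the connected components *blocks*. Each mode lies in one block.

The *design graph* is the bipartite multigraph whose nodes are the products and the blocks. It has one edge for each pair $(j,o)$ with $o\in\mathcal M_j$, joining $j$ to the block of $o$. We call a cycle *odd* if it passes through an odd number of products. Two parallel edges form an odd cycle.

The sufficiency proof below is the classical argument for restricted totally unimodular matrices (Yannakakis, 1985). For single-resource modes, system (2) is a facility location system, and Baïou and Barahona (2009) characterized the integrality of such systems by a cycle condition.

**Theorem 3.**

*(a) If the design graph has no odd cycle, then $V^{\rm AF}=V^{\rm AFR}$ for all capacities, fares and request probabilities.*

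*(b) Suppose that the design is nested, that every resource $i$ has a single-mode product with mode $\{i\}$, and that the design graph has an odd cycle. Remove from each product on this cycle all modes except the two on the cycle. The resulting design has a flexible instance with $V^{\rm AF}<V^{\rm AFR}$.*

*Proof.* (a) Consider the matrix of one period, with *linking rows* $q_{jo}-y_i\le0$ and *product rows* $\sum_oq_{jo}\le1$. By Camion (1965), a $0,\pm1$ matrix is totally unimodular if the entries of every square submatrix with even row and column sums add up to a multiple of 4.

The nonzero entries of such a submatrix split into cycles of the row-column incidence graph. On one such cycle, a linking row contributes 0 to the sum and a product row contributes 2. So it suffices to show that the cycle contains an even number of product rows.

Associate column $y_i$ with the block of $i$ and column $q_{jo}$ with the block of $o$. A linking row joins two columns of the same block. A product row $j$ joins two columns $q_{jo}$ and $q_{jo'}$, which are two different edges of the design graph at $j$. The product rows on the cycle, if there are any, thus trace a closed trail in the design graph that visits no product twice. This trail splits into cycles, and each of them has an even number of products.

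Hence the matrix is totally unimodular, and (2) together with $y_t\le c$ defines an integral polytope. For $t\ge2$ its integral points are those of $S_t$. For $t=1$, the equation $y_1=c$ forces $x=c$ in any convex combination. Thus (1b) and (2) imply (1c).

(b) Use unit capacities, fare 1 for single-mode products, and fare $1/2$ for multi-mode products. In period $i\le m$, the product with mode $\{i\}$ is requested with probability $1/2$. In period $m+1$, each single-mode product and each product on the cycle is requested with a small probability $p>0$.

The reduction can accept everything in the first $m$ periods. It can then set $q=1/2$ on all modes of the products requested in the last period. It earns $m/2+R$, where $R$ is the revenue from accepting each single-mode request with probability $1/2$ and each request on the cycle surely.

Let $W_0$ be the function $W$ for the last period alone, and let $h=(1/2,\dots,1/2)$. A plan enters the last period with an inventory $h+d$, where $d\ge0$, after earning $m/2-\sum_id_i$. Lemma 3 gives $W_0(h+d)\le W_0(h)+\sum_id_i$. Hence $V^{\rm AF}\le m/2+W_0(h)$.

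In a plan for $h$, every mode is available with probability at most $1/2$. So $W_0(h)\le R$, and equality would require two things:

- Every mode is available with probability exactly $1/2$, because the design is nested. The events $\{o\subseteq A\}$ and $\{i\in A\}$ then agree almost surely for $i\in o$. Each block therefore lies entirely inside or entirely outside $A$.
- Each product on the cycle has an available mode almost surely. The availability events of its two modes are then complementary.

The blocks would have to alternate between inside and outside around an odd cycle, which is impossible. Thus $W_0(h)<R$. □

If products have at most two modes, nothing is removed in part (b). This gives an exact criterion.

**Corollary 2.** *Consider a nested design with at most two modes per product and a single-mode product with mode $\{i\}$ for every resource $i$. The gap is zero in all of its flexible instances if and only if the blocks can be split into two classes so that each two-mode product has one mode in each class.*

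Two resources are enough to produce a gap.

**Example 2.** Take two resources of capacity 1. There are single-mode products of fare 1 with the modes $\{1\}$, $\{2\}$ and $\{1,2\}$, and one product of fare $1/2$ with the two modes $\{1\}$ and $\{2\}$. This instance is flexible. In period $i\le2$, the product on $\{i\}$ is requested with probability $1/2$. In period 3, the product on $\{1,2\}$ and the two-mode product are each requested with probability $1/2$.

The solution from the proof of Theorem 3(b) gives $V^{\rm AFR}\ge3/2$. In a plan for $h$, the last period earns at most

$$\tfrac12\Pr(|A|=2)+\tfrac14\Pr(|A|\ge1)=\tfrac14\mathbb E|A|+\tfrac14\Pr(|A|=2)\le\tfrac38.$$

So $V^{\rm AF}\le11/8$.

The example also contradicts the integrality statement in Theorem 1 of Sayah (2015) directly. With both bid prices equal to $3/8$ in period 3, the pricing problem has value 0, whereas its relaxation attains $1/8$. His proof assumes that the single-mode part of an optimal pricing solution stays optimal when the flexible products are dropped. That step fails here.

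## 6. Limits to Strengthening the Reduction

Example 1 relies on overlapping modes, so one might hope that cuts or another formulation would lower the worst-case ratio. We show that they do not when $L$ is unrestricted. Throughout this section, fix $k\ge1$ and $O\ge2$, and put

$$\gamma=1+\frac{O-1}{Ok}.$$

Let $\mathcal D$ be the class of flexible instances in which all capacities equal $k$ and each product has at most $O$ modes, which are pairwise disjoint.

### 6.1. Instances from Directed Graphs

Our construction is inspired by the one-free-bit test of Bansal and Khot (2009). Let $G=(N,E)$ be a directed graph without loops. A *cell* is a tuple $v=(v_1,\dots,v_{O-1})\in N^{O-1}$. We write $v[d{:=}w]$ for the cell obtained by replacing $v_d$ with $w$.

The resources are the pairs $(v,a)$ with $v$ a cell and $a\in\mathbb Z_O$, so $m=O|N|^{O-1}$. The family $\mathcal F_G$ has one product for each cell $v$. Its $O$ modes are

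$$M(v,a)=\{(v,a)\}\cup\{(v[d{:=}w],\,a-d):1\le d\le O-1,\ (v_d,w)\in E\},\qquad a\in\mathbb Z_O.$$

These modes are pairwise disjoint. Indeed, a resource in one of them either has the cell $v$ or differs from $v$ in exactly one coordinate $d$, and in both cases it determines $a$.

Let $T(G,\varepsilon)\in\mathcal D$ be the test instance for $(\mathcal F_G,1)$, made flexible by Lemma 6. A set of nodes is *independent* if it contains no arc.

**Lemma 7.** *If every independent set of $G$ has at most $\delta|N|$ nodes, then $T(G,\varepsilon)$ has $V^{\rm AF}\le k+O^2\delta+\varepsilon$.*

*Proof.* Fix $A\subseteq\mathcal I$. For $a\in\mathbb Z_O$ and $1\le d\le O-1$, define

$$B_{a,d}=\{v:M(v,a)\subseteq A,\ (v,a-d)\notin A\}.$$

If $v\in B_{a,d}$ and $(v_d,w)\in E$, then $(v[d{:=}w],a-d)\in A$, so $v[d{:=}w]\notin B_{a,d}$. Once the other coordinates are fixed, the $d$th coordinates of the cells in $B_{a,d}$ therefore form an independent set. Hence $B_{a,d}$ contains at most a fraction $\delta$ of all cells.

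If a cell $v$ has an available mode and lies in no $B_{a,d}$, then all $O$ resources $(v,\cdot)$ belong to $A$. Such cells make up a fraction of at most $|A|/m$. Thus $F(A)\le|A|/m+O^2\delta$, and Lemmas 5 and 6 give the claim. □

A *cyclic labeling* of $U\subseteq N$ is a map $\chi:U\to\mathbb Z_O$ with $\chi(w)=\chi(v)+1$ for every arc $(v,w)$ inside $U$. Given such a labeling, call a cell *good* if all its coordinates lie in $U$. For good cells, put $\sigma(v)=\sum_dd\,\chi(v_d)\in\mathbb Z_O$. For $b\in\mathbb Z_O$, define

$$A^b=\{(v,a):v\text{ is not good, or }v\text{ is good and }\sigma(v)+a=b\}.$$

**Lemma 8.** *For every good cell $v$ and every $b\in\mathbb Z_O$, we have $M(v,b-\sigma(v))\subseteq A^b$.*

*Proof.* Put $a=b-\sigma(v)$, so that $(v,a)\in A^b$. Let $(v_d,w)\in E$. If $w\notin U$, the cell $v[d{:=}w]$ is not good. Otherwise $\sigma(v[d{:=}w])=\sigma(v)+d$. In both cases $(v[d{:=}w],a-d)\in A^b$. □

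### 6.2. Cutting Planes

The conflict graph of a period has a node of weight $q_{jot}$ for each pair $(j,o)$ and a node of weight $1-y_{it}$ for each resource. It joins $(j,o)$ to each $i\in o$, and it joins any two modes of the same product. Sayah's odd-cycle cuts require the total weight of each cycle of odd length $\ell$ to be at most $(\ell-1)/2$. They are valid for $S_t$ because $1-x_i\le\mathbb 1\{x_i=0\}$.

Let $V^{\rm CUT}_\rho$ be the value of the reduction after adding, in every period $t$:

- all odd-cycle cuts, of any length;
- all linear inequalities in $(y_t,q_t)$ that are valid for $S_t$ and involve at most $\rho$ variables.

For $\rho\ge O+1$ these include all clique cuts. The proof below uses graphs of large girth, as Arora et al. (2006) did for vertex cover.

**Theorem 4.** *For every fixed $\rho$, the supremum of $V^{\rm CUT}_\rho/V^{\rm AF}$ over the instances in $\mathcal D$ with $V^{\rm AF}>0$ equals $\gamma$.*

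*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $0<\varepsilon<1$. We may assume $\rho\ge O/\varepsilon$, since increasing $\rho$ can only lower $V^{\rm CUT}_\rho$.

By Erdős (1959), there is an undirected graph with girth greater than $\rho(O-1)$ in which every independent set contains at most a fraction $\varepsilon$ of the nodes. Orient it arbitrarily to obtain $G$. By Lemma 7, the instance $T(G,\varepsilon)$ has $V^{\rm AF}\le k+(O^2+1)\varepsilon$.

Before the last period, use the plan from Lemma 5 that leaves $y_i=1/O$ for all $i$. It satisfies all cuts, because its means lie in $\operatorname{conv}(S_t)$. In the last period, set $q=(1-\varepsilon)/O$ on every mode of every product in $\mathcal F_G$, and set $q=0$ elsewhere. This solution satisfies (2) and earns $k+1-1/O-\varepsilon$. It remains to check the cuts of the last period.

Take any set of at most $\rho$ variables. Each of them is identically zero in our solution or belongs to one cell, as the variable of a resource $(v,a)$ or of a mode of product $v$. Let $U$ consist of all coordinates of these cells. Since $|U|\le\rho(O-1)$, the set $U$ induces an oriented forest, so it has a cyclic labeling.

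Draw $b\in\mathbb Z_O$ uniformly and let $x$ be the indicator vector of $A^b$. With probability $1-\varepsilon$, assign each good cell $v$ to the mode $M(v,b-\sigma(v))$. Make no other assignments. By Lemma 8, this random pair lies in $S_\tau$. Its mean agrees with our solution on the chosen variables. Hence every valid inequality on these variables holds, including the odd-cycle cuts of length at most $\rho$.

Finally, the two weights on any edge of the conflict graph sum to at most $1-\varepsilon/O$. A cycle of length $\ell>\rho\ge O/\varepsilon$ therefore has weight at most $\ell(1-\varepsilon/O)/2\le(\ell-1)/2$. All cuts hold, and letting $\varepsilon\to0$ completes the proof. □

### 6.3. Polynomial-Time Algorithms

We use the following result of Svensson (2013). It is Theorem 4.2 of the arXiv version, with the labeling constructed in the proof of Lemma 4.3 there. Guruswami and Lee (2016) gave a simpler approach to this type of hardness.

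> Assume the Unique Games Conjecture (Khot, 2002). For every integer $O\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a directed graph $G=(N,E)$.
>
> *Yes:* some set of at least $(1-\varepsilon)|N|$ nodes has a cyclic labeling by $\mathbb Z_O$.
>
> *No:* every set of at least $\varepsilon|N|$ nodes contains a directed cycle.

A recent preprint (OpenAI, 2026) gives a proof of the Unique Games Conjecture. With that result, the assumption in the next theorem can be dropped.

**Theorem 5.** *Assume the Unique Games Conjecture. For every constant $1\le\gamma'<\gamma$, it is NP-hard to compute a number in $[V^{\rm AF},\gamma'V^{\rm AF}]$ for instances in $\mathcal D$. The reduction computes such a number for $\gamma'=\gamma$ in polynomial time.*

*Proof.* The last sentence follows from Theorem 1. For the hardness, fix a small rational $\varepsilon>0$ and take a graph $G$ as above.

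A node with a loop cannot belong to a cyclically labeled set. If more than $\varepsilon|N|$ nodes have loops, we answer No. Otherwise we delete the loops. This preserves the Yes case, and in the No case all independent sets now have at most $2\varepsilon|N|$ nodes. We then build $T(G,\varepsilon)$, which takes polynomial time for fixed $k$ and $O$.

In the No case, Lemma 7 gives

$$V^{\rm AF}\le k+(2O^2+1)\varepsilon.$$

In the Yes case, at most a fraction $O\varepsilon$ of the cells are not good. Hence $|A^0|/m\le1/O+O\varepsilon$, and Lemma 8 gives $F(A^0)\ge1-O\varepsilon$. By Lemmas 5 and 6,

$$V^{\rm AF}\ge k+1-\frac1O-2O\varepsilon.$$

As $\varepsilon\to0$, the ratio of these two thresholds tends to $\gamma$. For small enough $\varepsilon$, a number in $[V^{\rm AF},\gamma'V^{\rm AF}]$ therefore distinguishes the two cases. □

## 7. Conclusion

We have determined the worst-case ratio between the reduction and the affine ALP for every smallest capacity, number of modes and mode size. Selling multi-mode products as discounted flexible products does not improve this ratio, whereas the absence of odd cycles in the design graph closes the gap. When modes may be arbitrarily large, the reduction already has the best worst-case factor that a polynomial-time method can achieve, assuming the Unique Games Conjecture and P ≠ NP.

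These are worst-case statements about upper bounds. They are compatible with Sayah's finding that cuts help on particular instances, and they do not address the revenue of the associated bid price policies. Two questions remain open. One is the best polynomial-time factor for a fixed mode size $L$. The other is an exact zero-gap criterion for a single design whose products have more than two modes.
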